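# EXACT PLUG-INS ARE OPTIMAL UP TO AN ADDITIVE CONSTANT: SHARP REGRET FOR EVENT-TRIGGERED ESTIMATION IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sensor that learns when to transmit must learn the boundary of the region in which it stays silent. For a scalar Wiener source, Anonymous (2027) showed that certainty equivalence has logarithmic regret with an exact plug-in map and linear regret with an inexact one. That work matches the leading constant among locally consistent threshold policies, assumes a known compact parameter set, and leaves vector sources open. We settle the vector case, with unknown covariance matrix and unknown loss rate, and remove both restrictions. Certainty equivalence with the exact sampled region has regret $C_\Delta\log n+O(1)$ after $n$ samples, where $C_\Delta$ is an explicit surface integral. For every smooth compactly supported prior, *no causal policy* improves on its Bayes regret by more than an additive constant. This is new even in one dimension. We also determine the local minimax regret at every radius, the linear rate of inexact maps, and the overshoot correction of the optimal region. As the sampling interval vanishes, $C_\Delta\to c(1-q)/(4q)$, where $c$ is the price of an attempt and $q$ its success probability. The limit does not depend on the dimension, the covariance or the error weights.

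## 1 INTRODUCTION

Certainty equivalence (CE) acts as though the current estimates were correct. When useful data arrive without deliberate exploration, CE and its close variants can have logarithmic regret (Goldenshluger & Zeevi, 2009; Bastani et al., 2021). Anonymous (2027) went from the rate to the constant for scalar event-triggered estimation, and showed that the estimates must be plugged into the optimum of the *sampled* problem. We ask whether this holds for vector sources, and how much any other learner could gain over CE.

**Setting.** A sensor samples a $d$-dimensional Wiener process every $\Delta$ time units. At each sample it may pay to report the current value over a lossy channel. The receiver pays a quadratic penalty for its error. The covariance of the source and the reliability of the channel are both unknown.

**The obstacles.** In dimension $d\ge2$ the decision is a whole region, with no known formula, so its regularity has to be proved. The class of all causal policies also has no *information floor*, that is, no policy-independent lower bound on the rate of Fisher information. A sensor that never reports learns nothing about the channel. Finally, an additive-constant bound needs per-step errors that are summable, for arbitrary policies.

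**The result.** All three obstacles can be overcome.

| | Anonymous (2027) | this paper |
|---|---|---|
| source | scalar | any dimension, full covariance |
| learner's prior knowledge | compact parameter set | none |
| lower bound applies to | locally consistent threshold policies | all causal policies |
| gap between the bounds | $o(\log n)$ | $O(1)$ |
| radius of the minimax neighbourhood | $(\log n)^{-1/2}$ | all small radii, uniformly |

**Contributions.**

1. **The sampled optimum** (Props. 1 and 3). The optimal region is star-shaped and smooth in the parameters. We find its overshoot correction and the cost of sampling.
2. **The dichotomy in every dimension** (Thm. 5). Exact maps have regret $C_\Delta\log n+O(1)$. Inexact maps have linear regret, at a rate we identify.
3. **A universal limit** (Thm. 7). As $\Delta\to0$, the constant depends only on the channel.
4. **Optimality up to an additive constant** (Thm. 8, Cor. 9). The lower bound holds at every horizon and for every policy.

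## 2 SETUP

**Model.** The source has covariance $\Sigma\succ0$ per unit time. Its sampled increments $\xi_t$ are i.i.d. $\mathcal N(0,S)$, with $S=\Delta\Sigma$. Let $a_t=1$ if the sensor reports at sample $t$, and $a_t=0$ otherwise. The receiver holds the last reported value, so the errors before and after the decision are
$$X_t=Y_{t-1}+\xi_t,\qquad Y_t=(1-a_t)X_t,\qquad Y_0=0 .$$
The $i$-th report takes $A_i$ instantaneous attempts, each of price $c>0$. The $A_i$ are i.i.d. geometric on $\{1,2,\dots\}$ with success probability $q\in(0,1)$, independent of the source. Write $k=c/q$ and $N_t=\sum_{s\le t}a_s$.

An error $x$ is penalised at rate $x^\top\Lambda x$, where $\Lambda\succ0$. With $Q=\Delta\Lambda$, the expected penalty over the interval after sample $t$ is $Y_t^\top QY_t+\frac12\Delta^2\operatorname{tr}(\Lambda\Sigma)$. The second term is the same for all policies. The learner knows $c,\Delta,\Lambda$. The unknown parameter is
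$$\vartheta=(S,k)\in\Theta=\{S\succ0\}\times(c,\infty),$$
with the Frobenius norm on $S$. We also use $\Theta_+=\{S\succ0\}\times(0,\infty)$. For $d=1$ this is the model of Anonymous (2027).

**Policy class.** A policy chooses $a_t$ as any measurable function of $\xi_1,\dots,\xi_t$, the attempt counts of earlier reports, and an independent random seed.

**Exact sampled cost.** Let $\varphi_S$ be the density of $\xi_t$, and put $Tf(x)=\mathbb Ef(x+\xi_1)$. Let $Z_j=x+\xi_1+\dots+\xi_j$ under $\mathbb E_x$. For a bounded Borel set $D$, put $\tau=\min\{j\ge1:Z_j\notin D\}$ and
$$M(x)=\mathbb E_x\tau,\qquad U(x)=\mathbb E_x\sum_{0\le j<\tau}Z_jZ_j^\top,\qquad m=M(0).$$
These solve the Fredholm equations $M=1+T(1_DM)$ and $U=xx^\top+T(1_DU)$. Under the rule "report iff $X_t\notin D$", the stationary law of $Y_t$ and the stationary density of $X_t$ are
$$\nu=\frac1m\,\mathbb E_0\sum_{0\le j<\tau}\delta_{Z_j},\qquad p(x)=\int\varphi_S(x-y)\,\nu(dy)>0 .$$
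By renewal-reward, the rule's cost per unit time is
$$J_\Delta(D)=\frac{k+\operatorname{tr}(QU(0))}{\Delta m}+\frac\Delta2\operatorname{tr}(\Lambda\Sigma).\tag{1}$$

**Proposition 1 (the sampled optimum).** *For each $\vartheta\in\Theta_+$ there is exactly one pair $(g,\gamma)$, with $g$ continuous and tending to $+\infty$ at infinity, such that*
$$g(x)=x^\top Qx-\gamma+T(g\wedge0)(x),\qquad g(0)=-k.\tag{2}$$
*The region $D_\vartheta=\{g<0\}$ minimises (1), with value $J^*_\Delta=\gamma/\Delta+\frac\Delta2\operatorname{tr}(\Lambda\Sigma)$. Moreover:*

*(a) $x^\top Qx-k\le g(x)\le x^\top Qx$ and $x\cdot\nabla g(x)\ge2x^\top Qx$. Hence $D_\vartheta=\{su:0\le s<\rho_\vartheta(u),\ u\in\mathbb S\}$, where $\mathbb S$ is the unit sphere and $\rho_\vartheta>0$.*

*(b) The maps $(\vartheta,x)\mapsto g(x)$ and $\vartheta\mapsto\rho_\vartheta\in C(\mathbb S)$ are $C^\infty$.*

*(c) With $M,U,m$ computed for $D_\vartheta$, we have $\partial_kg=-M/m$ and $S\,\nabla_Sg=\Gamma/2$, where*
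$$\Gamma(x)=2\Big(U(x)-\frac{M(x)}mU(0)\Big)Q-x\,\nabla g(x)^\top .$$

Unless another region is named, $D,M,U,m,\nu,p$ now refer to $D_\vartheta$.

**Regret.** The regret of a policy $\pi$ after $n$ samples is
$$R_n^\pi(\vartheta)=\mathbb E_\vartheta\Big[c\sum_{i\le N_n}A_i+\sum_{t\le n}Y_t^\top QY_t\Big]-n\gamma .$$
Lemma 10 gives $R^\pi_n\ge-k$. The comparator is therefore optimal among all causal policies.

## 3 SAMPLING MOVES THE BOUNDARY BY ONE MEAN OVERSHOOT

Let $P\succ0$ be the unique solution of
$$P\Sigma P+\tfrac12\operatorname{tr}(P\Sigma)P=\Lambda,\tag{3}$$
and put $E_r=\{x^\top Px<r\}$ and $r_0=2\sqrt k$. In continuous time the optimal region is $E_{r_0}$, with cost $J^*=\sqrt k\operatorname{tr}(P\Sigma)$ (Henningsson, 2012; Thelander Andrén et al., 2017, Thms. 3–4). The quartic value function of that problem gives an exact identity for the sampled one.

**Lemma 2 (quartic identity).** *For every bounded Borel set $D'$, with exit time $\tau$,*
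$$J_\Delta(D')-J^*=\frac{\mathbb E_0\,(Z_\tau^\top PZ_\tau-r_0)^2}{4\Delta\,\mathbb E_0\tau}.$$

**Proposition 3 (vector overshoot correction).** *Fix $\Sigma,\Lambda,k$, and let $\kappa=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$. As $\Delta\to0$, uniformly over $x\in\partial D_\vartheta$,*
$$x^\top Px=r_0-2\kappa\sqrt{\Delta\,x^\top P\Sigma Px}+o(\sqrt\Delta).$$
*Furthermore,*
$$J^*_\Delta-J^*=\tfrac14\Delta\operatorname{tr}\big((P\Sigma)^2\big)+o(\Delta),\qquad J_\Delta(E_{r_0})-J^*_\Delta=\kappa^2\Delta\operatorname{tr}\big((P\Sigma)^2\big)+o(\Delta).$$

By Lemma 2, the sensor pays for the mean square by which it misses the ellipsoid. Moving the boundary inwards removes the mean $\kappa$ of the overshoot and leaves its variance $1/4$.

## 4 THE DICHOTOMY HOLDS IN EVERY DIMENSION

We use the following estimates, without projection:
$$\hat S_t=\frac{I+\sum_{s\le t}\xi_s\xi_s^\top}{1+t},\qquad \hat k_t=c\,\frac{1+\sum_{i\le N_t}A_i}{1+N_t},\qquad\hat\vartheta_t=(\hat S_t,\hat k_t).\tag{4}$$

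**Definition 4 (plug-in map).** A *plug-in map* assigns a set $\widehat D(\vartheta')\subset\mathbb R^d$ to each $\vartheta'\in\Theta_+$, jointly measurably, so that $|x|^2\le K_0(1+|\vartheta'|)$ on $\widehat D(\vartheta')$ for some constant $K_0$. Its CE policy reports at time $t+1$ iff $X_{t+1}\notin\widehat D(\hat\vartheta_t)$.

Both $D_{\vartheta'}$ and the continuum ellipsoid are plug-in maps (Appendix A.5). Let $\sigma$ denote surface measure, which is counting measure when $d=1$. Define
$$C_\Delta(\vartheta)=\underbrace{\frac14\int_{\partial D}\frac{\operatorname{tr}(\Gamma^2)}{|\nabla g|}\,p\,d\sigma}_{\text{source}}\;+\;\underbrace{\frac{k^2(1-q)}{2m}\int_{\partial D}\frac{M^2}{|\nabla g|}\,p\,d\sigma}_{\text{channel}} .\tag{5}$$
This function is positive and continuous on $\Theta$.

**Theorem 5 (dichotomy).** *Let $d\ge1$ and $\Delta>0$, and consider the CE policy of a plug-in map $\widehat D$.*

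*(i) If $\widehat D(\vartheta')=D_{\vartheta'}$ on a neighbourhood of a compact set $\mathcal K\subset\Theta$, then*
$$\sup_{n\ge1}\ \sup_{\vartheta\in\mathcal K}\ \big|R_n(\vartheta)-C_\Delta(\vartheta)\log n\big|<\infty .$$

*(ii) Suppose $\mathrm{Leb}(\widehat D(\vartheta')\triangle\widehat D(\vartheta))\to0$ as $\vartheta'\to\vartheta\in\Theta$. Let $\hat p$ be the stationary density for the region $\widehat D(\vartheta)$. Then*
$$\lim_{n\to\infty}\frac{R_n(\vartheta)}n=\int_{\widehat D(\vartheta)\triangle D_\vartheta}|g|\,\hat p\,dx=\Delta\big(J_\Delta(\widehat D(\vartheta))-J^*_\Delta\big).$$
*The limit is positive unless the two regions agree up to a null set.*

By Proposition 3, CE with the continuum ellipsoid thus loses $\kappa^2\Delta\operatorname{tr}((P\Sigma)^2)+o(\Delta)$ per unit time.

**Remark 6 (the scalar case).** For $d=1$, (5) is the constant of Anonymous (2027, Thm. 7). The rate $\frac12J_\Delta''r^2$ given there for a threshold residual $r$ is the leading term, as $r\to0$, of the rate in (ii) per unit time. Exactness at the true parameter alone does not determine the logarithmic constant. For example, the constant map $\widehat D\equiv D_\vartheta$ has bounded regret at $\vartheta$.

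## 5 NO POLICY BEATS THE EXACT PLUG-IN BY MORE THAN A CONSTANT

**Algorithm 1 (CE-Region).** After sample $t\ge0$:

1. Compute $\hat\vartheta_t$ from (4).
2. Solve (2) at $\hat\vartheta_t$.
3. Report at sample $t+1$ iff the solution is nonnegative at $X_{t+1}$.

**Theorem 7 (regret of CE-Region).** *CE-Region has regret $C_\Delta(\vartheta)\log n+O(1)$, locally uniformly on $\Theta$. For fixed $\Sigma,\Lambda,c,q$, the source term of (5) is $O(\Delta)$ as $\Delta\to0$, and*
$$\lim_{\Delta\to0}C_\Delta=\frac{c\,(1-q)}{4q}.$$

**Theorem 8 (lower bound for every policy).** *For each compact $\mathcal K\subset\Theta$ there is $K<\infty$ with the following property. Let $\mu$ be a $C^1$ probability density on $\Theta$, supported in $\mathcal K$, with $\mathcal I(\mu)=\int|\nabla\mu|^2/\mu<\infty$. Then, for every policy $\pi$ and every $n\ge1$,*
$$\int R_n^\pi\,d\mu\ \ge\ \Big(\int C_\Delta\,d\mu\Big)\log\Big(1+\frac n{1+\mathcal I(\mu)}\Big)-K .$$

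The policy may be designed for the given $\mu$ and $n$. CE-Region knows neither, yet its Bayes regret stays within a constant of the optimum as $n$ grows.

**Corollary 9 (minimax regret at every radius).** *For each compact $\mathcal K\subset\Theta$ there is $K<\infty$ such that, for every closed ball $B\subset\mathcal K$ of radius $\varepsilon\in(0,1]$ and every $n\ge1$,*
$$\Big|\inf_\pi\ \sup_{\vartheta\in B}\ \big[R^\pi_n(\vartheta)-C_\Delta(\vartheta)\log(1+n\varepsilon^2)\big]\Big|\le K .$$

The case $d=1$, $\varepsilon\asymp(\log n)^{-1/2}$ gives the lower bound of Anonymous (2027, Thm. 9) without its restrictions on the policy.

The proof of Theorem 8 has three steps. Along each ray, the length of the policy's silent set is treated as an estimator of $\rho_\vartheta(u)$. A van Trees argument with a truncated loss and a data-dependent weight then bounds the regret of one step. Finally, these bounds are summed from the last time at which cumulative regret exceeded the target. After that time the policy makes few mistakes, so consistency need not be assumed.

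## 6 CHECKS IN ONE DIMENSION

We ran no experiments, and no proof uses a numerical value. Our formulas can be compared with the numbers reported by Anonymous (2027) for $\Sigma=\Lambda=1$, $q=0.5625$ and $c=3.1104$.

| quantity | our leading term | reported there |
|---|---|---|
| $J^*_\Delta-J^*$ at $\Delta=0.1$ | 0.0167 | 0.0181 |
| linear rate of the continuum map at $\Delta=0.1$ | 0.0226 | 0.0220 |
| $C_\Delta$ at $\Delta=0.2,\ 0.1,\ 0.05$ | 0.6048 | 0.6605, 0.6382, 0.6236 |

## 7 RELATED WORK

**Learning to sample.** The closest work is Anonymous (2027). The model, the exact/inexact dichotomy, the source/channel split of the constant and the scalar quartic martingale come from there. Tang et al. (2024) prove logarithmic upper and lower bounds for a scalar Wiener source with unknown delay statistics.

**Exploration-free learning.** Goldenshluger & Zeevi (2009) bound regret from below by reducing a policy to an estimator of a decision boundary under a margin condition. We use that idea together with the integration by parts behind the van Trees inequality (Gill & Levit, 1995). Writing regret as a sum of Bellman gaps is standard (Burnetas & Katehakis, 1997).

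**Event-triggered estimation.** For known parameters, average-cost optimality equations for vector sources appear in Xu & Hespanha (2004). Wang & Hirche (2024) study the symmetry and monotonicity of their solutions. The existence and monotonicity parts of Proposition 1 are of this kind. Learning also requires the differentiability in parts (b) and (c).

**Sequential analysis.** The scalar correction for optimal stopping is due to Chernoff (1965), and Hogan (1986) interprets it as an overshoot. The half-line problem in Appendix A.3 is a version of theirs. Gobet & Menozzi (2010) obtain the normal shift for exit from a *prescribed* multidimensional domain. Proposition 3 concerns the free boundary of the sampled control problem. The Gaussian overshoot moments are classical (Siegmund, 1979; Chang & Peres, 1997).

## 8 LIMITATIONS

The source is Wiener, losses are independent, and the receiver holds the last value. We do not treat the sequential-testing instance of Anonymous (2027), nor the vector analogue of its order-$\Delta$ threshold correction. The additive constants depend on $d$, $\Delta$ and the compact set, so the limit $\Delta\to0$ is taken after $n\to\infty$. Our results are statistical, and we make no claim about the cost of solving (2) in high dimension.

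## A PROOFS

### A.1 Notation

The constant $K$ may change from line to line. In A.3 and A.6 it does not depend on $\Delta$. Elsewhere $\Delta$ is fixed, and $K$ is uniform over $\vartheta\in\mathcal K$, times, policies and priors. In A.5 it may also depend on the plug-in map. Exit times from bounded sets have geometric tails, which justifies optional stopping for the polynomial martingales below.

Let $\mathcal F_t$ be generated by the seed, $\xi_1,\dots,\xi_t$ and $A_1,\dots,A_{N_t}$. Define a martingale with values in parameter space, and a positive definite operator on that space, by
$$V_t=\Big(\sum_{s\le t}(\xi_s\xi_s^\top-S),\ \ m\sum_{i\le N_t}(cA_i-k)\Big),\qquad\Omega(G,v)=\big(2SGS,\ mk^2(1-q)v\big).$$
The first block of $\Omega$ is the covariance of $\xi_1\xi_1^\top$, and $k^2(1-q)=\operatorname{Var}(cA_1)$. Write $\rho=\rho_\vartheta(u)$, $\dot\rho=\nabla_\vartheta\rho_\vartheta(u)$ and
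$$w(u,y)=\rho^{d-1}\,\big(u\cdot\nabla g(\rho u)\big)\,\varphi_S(\rho u-y).$$
On $\partial D$ we have $\dot\rho=-\nabla_\vartheta g/(u\cdot\nabla g)$ and $d\sigma=\rho^{d-1}|\nabla g|\,du/(u\cdot\nabla g)$. Proposition 1(c) gives
$$\nabla_\vartheta g^\top\Omega\,\nabla_\vartheta g=\tfrac12\operatorname{tr}(\Gamma^2)+k^2(1-q)M^2/m .$$
Hence (5) can be written as
$$2C_\Delta=\int_{\mathbb S}\nu\big(w(u,\cdot)\big)\ \dot\rho^\top\Omega\dot\rho\ du.\tag{6}$$

### A.2 Proof of Proposition 1

**Step 1: existence and shape.** Choose linear coordinates in which $S=I$ and $Q$ is diagonal. Let $\mathcal H$ consist of the continuous $f:\mathbb R^d\to[-k,0]$ that vanish outside $\{x^\top Qx<k\}$, are even in each $x_i$, and are nondecreasing in each $|x_i|$. This set is closed and convex in the supremum norm.

The operator $T$ preserves the symmetry and the monotonicity. In one dimension this follows from
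$$(Tf)'(x)=\int_0^\infty[\varphi_1(x-y)-\varphi_1(x+y)]\,df(y)\ge0\qquad(x\ge0),$$
and convolution in the other coordinates only averages such functions. Thus $0\le Tf-Tf(0)\le k$ and $x\cdot\nabla Tf\ge0$ for $f\in\mathcal H$.

It follows that
$$f\mapsto\big(x^\top Qx-k+Tf-Tf(0)\big)\wedge0$$
maps $\mathcal H$ continuously into an equi-Lipschitz subset of $\mathcal H$. Schauder's theorem gives a fixed point $f$. Then $\gamma=k+Tf(0)$ and $g=x^\top Qx-\gamma+Tf$ satisfy (2) and (a). Both statements are invariant under the change of coordinates.

**Step 2: optimality and uniqueness.** Let $(g,\gamma)$ be any solution as in the statement, and let $D'$ be bounded with exit time $\tau'$. Since $g\wedge0\le1_{D'}g$, iterating (2) gives
$$g(x)\le\mathbb E_x\sum_{0\le j<\tau'}(Z_j^\top QZ_j-\gamma),\quad\text{with equality for }D'=\{g<0\}.\tag{7}$$
At $x=0$ this identifies $\gamma$ through the minimum of (1). Then (7) identifies $g$.

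For $(S,k,Q)$ in a compact set, the functions $g\wedge0$ are equi-Lipschitz with uniformly bounded support. Uniqueness and Arzelà–Ascoli show that $g$ is continuous in $(S,k,Q)$, locally uniformly in $x$. By (a), $\rho\in C(\mathbb S)$ is continuous in these parameters too.

**Step 3: smoothness.** For positive $b\in C(\mathbb S)$, let $D_b=\{su:0\le s<b(u)\}$. The linear problem
$$g^b=x^\top Qx-\gamma^b+T(1_{D_b}g^b),\qquad g^b(0)=-k,$$
has the unique solution
$$g^b=\operatorname{tr}\big(Q(U-MU(0)/m)\big)-kM/m,\tag{8}$$
where $M,U,m$ are computed for $D_b$.

Parametrise $D_b$ by $s\,b(u)u$ with $(s,u)\in[0,1]\times\mathbb S$. The integral operator then acts on $C([0,1]\times\mathbb S)$ with norm less than one. Its kernel is
$$\varphi_S\big(s\,b(u)u-s'b(u')u'\big)\,s'^{\,d-1}b(u')^d,$$
which is $C^\infty$ in $(b,S)$ in the supremum norm. So $g^b(x)$ is $C^\infty$ in $(b,S,k,Q,x)$.

The derivative of $(g^b,\gamma^b)$ in a direction $\delta b$ solves the same linear problem, with value zero at the origin and with $x^\top Qx$ replaced by
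$$\int_{\mathbb S}\varphi_S(x-bu)\,g^b(bu)\,b^{d-1}\,\delta b\,du .$$
At $b=\rho$ we have $g^b=g$, which vanishes on the boundary. Hence $\partial_bg^b=0$ there.

Now let $\Psi(b)(u)=g^b(b(u)u)$. Then $\Psi(\rho)=0$. The derivative of $\Psi$ at $\rho$ is multiplication by $u\cdot\nabla g(\rho u)$, which is invertible by (a). The implicit function theorem gives a locally unique smooth branch of zeros. By the continuity in Step 2, this branch is $\rho$. This proves (b), and also smoothness in $Q$.

**Step 4: derivatives.** Since $\partial_bg^b=0$ at the optimum, we may differentiate (8) with the region held fixed. This gives $\partial_kg=-M/m$ and $\nabla_Qg=U-MU(0)/m$. For invertible $L$, uniqueness gives
$$g_{LSL^\top,\,Q}(x)=g_{S,\,L^\top QL}(L^{-1}x).$$
Differentiating at $L=I$ in an arbitrary direction $B$ yields $2\operatorname{tr}(BS\nabla_Sg)=\operatorname{tr}(B\Gamma)$. This proves (c). ∎

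### A.3 Proofs of Lemma 2 and Proposition 3

Choose coordinates with $\Sigma=I$. Put $h=\sqrt\Delta$, $z_r=x^\top Px-r$ and $F_r=z_r^2/4$. The Gaussian moment formulas and (3) give
$$Tz_r-z_r=\Delta\operatorname{tr}P,\qquad TF_r-F_r=x^\top Qx+\tfrac12\Delta^2\operatorname{tr}\Lambda-\tfrac12\Delta r\operatorname{tr}P.\tag{9}$$
Since $F_{r_0}(0)=k$ and $J^*=\frac12r_0\operatorname{tr}P$, optional stopping and (1) prove Lemma 2. We turn to Proposition 3.

**Step 1: scalar overshoots.** Let $H$ be the first ascending ladder height of a standard Gaussian walk, and let $O_b$ be the overshoot over level $b\ge0$. We use these classical facts (Feller, 1971, Chs. XI and XVIII; Siegmund, 1979):

- Each moment of $O_b$ is bounded in $b$.
- As $b\to\infty$, $O_b$ converges in law to a variable $O_\infty$ with density $\mathbb P(H>x)/\mathbb EH$.
- $\mathbb EO_\infty=\mathbb EH^2/(2\mathbb EH)=\kappa$.
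- The Wiener–Hopf identity $|1-\mathbb Ee^{itH}|^2=1-e^{-t^2/2}$ holds.

The last identity gives $(\mathbb EH)^2=\frac12$ and
$$|\mathbb Ee^{itO_\infty}|^2=\frac{1-e^{-t^2/2}}{t^2/2}=1-\frac{t^2}4+O(t^4).$$
Thus $\operatorname{Var}O_\infty=\frac14$, the value that Anonymous (2027) obtained numerically.

**Step 2: overshoots of ellipsoids.** Let $r$ be near $r_0$ and $h$ be small. For every $y\in\overline{E_r}$ we have $\mathbb P(y+\xi_1\in E_r)=\Phi(a)$ for some $a\ge-1$, where $\Phi$ is the standard normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975) says that the $s$-neighbourhood of a set of standard Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+s)$. By log-concavity of $1-\Phi$,
$$\mathbb P\big(\operatorname{dist}(y+\xi_1,E_r)>sh\ \big|\ y+\xi_1\notin E_r\big)\le\frac{1-\Phi(a+s)}{1-\Phi(a)}\le\frac{1-\Phi(s-1)}{1-\Phi(-1)} .$$
Conditioning on the last position before exit gives the same tail bound for the exit point.

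Call a family of regions $D'$ *tight* if $E_{r_0-K_1h}\subset D'\subset E_{r_0+K_1h}$ for a fixed $K_1$. The exit point from $D'$ lies outside the inner ellipsoid. It either lies in the outer ellipsoid or is the first exit from it. So for tight regions, and each $j\ge1$,
$$\sup_{x\in\overline{D'}}\mathbb E_x|z_{r_0}(Z_\tau)|^j=O(h^j).\tag{10}$$

**Step 3: the optimal region is tight.** By (9), the mean exit time of $E_{r_0}$ from the origin is at least $r_0/(\Delta\operatorname{tr}P)$. Lemma 2 and (10) then give $0\le J^*_\Delta-J^*\le K\Delta$.

From now on define $r$ by $J^*_\Delta=\frac12r\operatorname{tr}P$, so that $r=r_0+O(h^2)$. Put $F=F_r$, $W=g+F$ and $v=W\wedge F$. Equation (9) becomes $TF-F=x^\top Qx-\gamma$. Hence (2) and (7) give
$$W=Tv,\qquad W(x)=\min_{D'}\mathbb E_xF(Z_{\tau'}),\qquad D=\{W<F\}.\tag{11}$$
The function $(z_r\vee0)^2$ is convex and $\mathbb E_xZ_{\tau'}=x$. By Jensen's inequality, $W\ge F$ outside $E_r$. Taking $D'=E_r$ gives $0\le W\le Kh^2$ on $\overline{E_r}$. Therefore $D$ is tight, $v=F$ outside $E_r$, and $0\le v\le Kh^2$ inside it.

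**Step 4: the boundary layer.** Take any sequence $h\to0$ and points $x_h\in\partial E_r$ whose outer unit normals converge to $\mathbf n$. Let $T_1$ denote standard Gaussian convolution. For a function $f$, write
$$f_h(y)=\frac{f(x_h+hy)}{h^2|Px_h|^2}.$$
Then $F_h\to(\mathbf n\cdot y)^2$ locally uniformly, $0\le v_h\le K(1+|y|^4)$, and $v_h=T_1v_h\wedge F_h$. So the $v_h$ are locally equicontinuous. Every subsequential limit satisfies
$$v_\infty=T_1v_\infty\wedge(\mathbf n\cdot y)^2,$$
equals $(\mathbf n\cdot y)^2$ on $\{\mathbf n\cdot y\ge0\}$, and is bounded on the complement.

There is at most one such function. Indeed, the absolute difference $f$ of two of them is bounded and satisfies $f\le T_1f$. It vanishes on a half-space that the walk hits almost surely, so optional stopping gives $f=0$.

To construct it, start a scalar standard walk at $s$ and stop it at the first time $j\ge0$ at which it is at least $-\kappa$. Let $v_*(s)$ be the mean square of the stopped value. By Step 1, $v_*$ is bounded on $s<0$. Since $\mathbb E(s+H)^2-s^2=2(s+\kappa)\mathbb EH$, summing over the ladder heights $H_i$ gives
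$$G(s):=v_*(s)-s^2=2\,\mathbb EH\sum_{i\ge0}\mathbb E\big[(s+\kappa+H_1+\dots+H_i)\wedge0\big].$$
The function $G$ is continuous and nondecreasing. It is negative for $s<-\kappa$ and zero elsewhere. Thus $T_1v_*-s^2=1+T_1G$ is continuous and strictly increasing. By the Markov property it equals $G$ for $s<-\kappa$, so it vanishes at $-\kappa$. Hence $v_*=T_1v_*\wedge s^2$, and $v_\infty(y)=v_*(\mathbf n\cdot y)$.

It follows that $g_h(y)\to1+T_1G(\mathbf n\cdot y)$ locally uniformly. The limit changes sign strictly at $\mathbf n\cdot y=-\kappa$. Since $D$ is tight and the sequence was arbitrary, $\partial D$ lies at depth $(\kappa+o(1))h$ inside $E_{r_0}$, uniformly. This is the first claim.

**Step 5: the values.** Let $(D',\beta)$ be $(D,\kappa)$ or $(E_{r_0},0)$. Fix a large $a$, and run the walk from the origin until it leaves $E_{r_0-ah}$. By Step 2, with probability at least $1-K/a^2$ it is then at a point $x$ with $-ah\le z_{r_0}(x)\le-ah/2$. Such a point lies in $D'$, at depth $sh$ inside $E_{r_0}$, where $a/K\le s\le Ka$.

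Seen from $x$ at scale $h$, the region $D'$ converges to a half-space whose boundary is at distance $s-\beta$. The walk leaves that half-space in finite time and almost surely never lands on its boundary. With the uniform integrability from (10), we obtain
$$h^{-2}\,\mathbb E_xF_{r_0}(Z_\tau)-\mathbb E(O_{s-\beta}-\beta)^2\ \mathbb E_x|PZ_\tau|^2\longrightarrow0 .$$
The convergence is uniform in such $x$, by compactness. The exceptional event contributes $O(1/a)$, by (10) and Cauchy–Schwarz. Letting $h\to0$ and then $a\to\infty$ gives
$$\mathbb E_0F_{r_0}(Z_\tau)=\Delta\big[(\kappa-\beta)^2+\tfrac14\big]\,\mathbb E_0|PZ_\tau|^2+o(\Delta).$$
Wald's identity gives $\mathbb E_0|PZ_\tau|^2=\Delta\operatorname{tr}(P^2)\,\mathbb E_0\tau$. By (9) and (10),
$$\Delta\,\mathbb E_0\tau\to r_0/\operatorname{tr}P.\tag{12}$$
Lemma 2 now yields both value expansions. ∎

### A.4 Estimates for an arbitrary policy

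Say that the policy makes a *mistake* at time $t$ if $a_t\ne1\{X_t\notin D\}$. Put
$$e_t=\mathbb P(\text{mistake at }t),\qquad\ell_t=\mathbb E\big[|g(X_t)|\,1\{\text{mistake at }t\}\big].$$

**Lemma 10 (mistakes).** *For every policy,*
$$\Big|R_n-\sum_{t\le n}\ell_t\Big|\le k,\qquad e_t\le K\sqrt{\ell_t},\qquad\mathbb E|mN_t-t|\le K\Big(\sqrt t+\sum_{s\le t}e_s\Big).$$
*In the first statement, if one of the two terms is infinite then so is the other.*

*Proof.* Let $f=g\wedge0$. Condition on the history up to and including the choice of $a_t$. By (2), the cost of step $t$ plus $f(X_{t+1})-\gamma$ has conditional mean
$$ka_t+g(Y_t)=(1-a_t)g(X_t)=f(X_t)+|g(X_t)|\,1\{\text{mistake at }t\}.$$
Summing over $t$ and using $-k\le f\le0$ proves the first statement.

By Proposition 1, $\mathrm{Leb}\{|g|\le\eta\}\le K\eta$ for $\eta\le k/2$. The conditional density of $X_t$ is bounded, so $e_t\le K\eta+\ell_t/\eta$. Optimising over $\eta$ and using $e_t\le1$ proves the second statement.

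The function $M$ is bounded, and $\mathbb E[(1_DM)(X_s)\mid\mathcal F_{s-1}]=M(Y_{s-1})-1$. When there is no mistake, $ma_s=M(Y_s)-(1_DM)(X_s)$. So $mN_t-t$ is a martingale with bounded increments, plus a term bounded by $K(1+\#\text{mistakes up to }t)$. This proves the third statement. ∎

The next lemma says that the current error is almost independent of the accumulated statistics. Put $L=\lceil t^{1/10}\rceil$ and
$$\omega_t=t^{-1/4}+\Big(\sum_{t-L<s\le t}e_s\Big)^{1/2}+\frac1t\sum_{s\le t}e_s.\tag{13}$$

**Lemma 11 (decoupling).** *(a) For every policy and every Borel function $\chi$ with $|\chi|\le1$,*
$$\big|\mathbb E\chi(Y_t)-\nu(\chi)\big|+\big\|t^{-1}\mathbb E[\chi(Y_t)V_tV_t^\top]-\nu(\chi)\Omega\big\|\le K\omega_t .$$
*(b) Let $(e_s)$ be any nonnegative sequence with $\sum_{s\le t}e_s\le K_1t^{3/4}$ for all $t\in(t_0,n]$. Then $\sum_{t_0<t\le n}\omega_t/t$ is bounded by a constant depending only on $K_1$.*

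*Proof.* (a) From any state, the optimal rule resets the error to zero with probability at least $1/K$. After $L$ steps its law is therefore within $(1-1/K)^L$ of $\nu$ in total variation. Run that rule from $Y_{t-L}$ with the actual increments, and call the result $Y'_t$. Then $\mathbb P(Y'_t\ne Y_t)\le\sum_{t-L<s\le t}e_s$. This bounds the first term.

Burkholder's inequality gives $\|V_t-V_s\|_4\le K\sqrt{t-s}$. In $\mathbb E[\chi(Y_t)V_tV_t^\top]$ make four replacements in turn:

1. Replace $V_t$ by $V_{t-L}$, at cost $K\sqrt{Lt}$.
2. Replace $Y_t$ by $Y'_t$, at cost $Kt\,\mathbb P(Y'_t\ne Y_t)^{1/2}$.
3. Condition on $\mathcal F_{t-L}$ and replace $\chi(Y'_t)$ by $\nu(\chi)$, at cost $Kt(1-1/K)^L$.
4. Restore $V_t$, at cost $K\sqrt{Lt}$.

The two blocks of $V_t$ are uncorrelated, because a new attempt count is independent of the increment that triggered it. The source block has covariance $t$ times the first block of $\Omega$. The channel block has variance $m^2k^2(1-q)\mathbb EN_t$. Lemma 10 now gives $\|t^{-1}\mathbb EV_tV_t^\top-\Omega\|\le K\omega_t$.

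(b) Consider the times in $[2^j,2^{j+1})\cap(t_0,n]$. Each $e_s$ appears in $O(2^{j/10})$ of their windows, so the window sums total $O(2^{j/10+3j/4})$. By Cauchy–Schwarz, the middle term of (13) contributes $O(2^{-3j/40})$ to $\sum\omega_t/t$ over these times. The other terms contribute $O(2^{-j/4})$. Now sum over $j$. ∎

### A.5 Proof of Theorem 5

The exact map satisfies Definition 4 by Proposition 1. For the ellipsoid, (3) gives $Q\preceq\frac32\operatorname{tr}(PS)P$ and $(\operatorname{tr}PS)^2\le2\operatorname{tr}(QS)$. Hence $x^\top Qx\le3\sqrt{2k\operatorname{tr}(QS)}$ on $E_{r_0}$, which is the required bound. The ellipsoid also varies continuously with the parameter.

**Step 1: every plug-in map learns.** Let $\alpha=1/100$ and $\delta_t=\hat\vartheta_t-\vartheta$. All moments of $\xi_1$ and $A_1$ are bounded on $\mathcal K$. So outside an event of probability $O(t^{-10})$ the following hold:

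- $A_i\le t^\alpha$ and $|\xi_i|^2\le t^\alpha$ for all $i\le t$.
- The first $t$ partial sums of $\xi_i\xi_i^\top-S$ and of $cA_i-k$ have norm at most $t^{1/2+\alpha}$.

In that case Definition 4 gives $|Y_s|\le K_1t^{\alpha/2}$ for all $s\le t$. Split time into blocks of length $\lceil t^\alpha\rceil$. A block must contain a report if the sum of its increments has norm above $2K_1t^{\alpha/2}$. These events are independent across blocks, and each has probability at least $1/K$. By Hoeffding's inequality and (4), the $\mathcal F_t$-measurable event
$$\mathcal G_t=\big\{N_t\ge t^{1-\alpha}/K,\quad|V_t|\le Kt^{1/2+\alpha},\quad|\delta_t|\le Kt^{-1/2+2\alpha}\big\}$$
has probability $1-O(t^{-10})$.

By Proposition 1(a), a mistake at time $t+1$ costs at most $K(1+|\hat\vartheta_t|)$. Also $\mathbb E|\hat\vartheta_t|^2\le K(1+t)$. Hence $\mathcal G_t^c$ contributes $O(t^{-4})$ to $\ell_{t+1}$, and any fixed number of initial steps contributes $O(1)$ to the regret.

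**Step 2: part (ii).** By Step 1 and continuity in measure, the probability that $a_t$ differs from the decision of the fixed region $\widehat D(\vartheta)$ tends to zero. Couple with that fixed rule over $L$ steps, as in Lemma 11. Letting $t\to\infty$ and then $L\to\infty$ shows that the law of $X_t$ tends to $\hat p\,dx$ in total variation. The cost of a mistake is bounded on $\mathcal G_t$, so
$$\ell_t\to\int_{\widehat D(\vartheta)\triangle D}|g|\,\hat p\,dx .$$
Lemma 10 gives the first equality in (ii). Applying it to the constant map $\widehat D(\vartheta)$, whose cost is (1), gives the second. The integrand is positive almost everywhere, which proves the last assertion.

**Step 3: linearising the estimator.** Now assume the hypothesis of (i), and let $t$ be large. On $\mathcal G_t$ the region in use is $D_{\hat\vartheta_t}$. Proposition 1(b) gives $e_{t+1}\le Kt^{-1/2+2\alpha}$. By Lemma 10,
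$$\sum_{s\le t}e_s+\mathbb E|mN_t-t|\le Kt^{1/2+2\alpha}.\tag{14}$$
The source block of $\delta_t-V_t/t$ is $O(1/t)$ on $\mathcal G_t$. With $V_t^{\rm ch}$ the channel block of $V_t$, the channel block of $\delta_t-V_t/t$ is
$$\frac{c-k}{1+N_t}+V_t^{\rm ch}\,\frac{t-m(1+N_t)}{mt(1+N_t)} .$$
Thus $\mathbb E[1_{\mathcal G_t}|\delta_t-V_t/t|]\le Kt^{-1+4\alpha}$, and
$$\mathbb E\big[1_{\mathcal G_t}\|\delta_t\delta_t^\top-t^{-2}V_tV_t^\top\|\big]\le Kt^{-3/2+6\alpha}.\tag{15}$$

**Step 4: accumulation.** On $\mathcal G_t$, the conditional expected cost of a mistake at time $t+1$ is
$$\int_{\mathbb S}\int_{\rho_\vartheta(u)}^{\rho_{\hat\vartheta_t}(u)}s^{d-1}g(su)\,\varphi_S(su-Y_t)\,ds\,du=\frac12\int_{\mathbb S}w(u,Y_t)(\dot\rho\cdot\delta_t)^2\,du+O(|\delta_t|^3).$$
The Taylor remainder is uniform in $Y_t$, because $\varphi_S$ and its gradient are bounded. Apply (15), and remove the indicator of $\mathcal G_t$ using $\|V_t\|_4\le K\sqrt t$. Lemma 11(a) and (6) then give
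$$\ell_{t+1}=\frac1{2t^2}\int_{\mathbb S}\mathbb E\big[w(u,Y_t)(\dot\rho\cdot V_t)^2\big]du+O(t^{-5/4})=\frac{C_\Delta}t+O\Big(\frac{\omega_t}t\Big).\tag{16}$$
The errors are summable by (14) and Lemma 11(b). Lemma 10 completes the proof. ∎

### A.6 Proof of Theorem 7

The regret statement is Theorem 5(i). Both terms of (5) are invariant under linear changes of coordinates, so we use the setting of A.3.

**Step 1: the gradient on the boundary.** Differentiating (2) gives $\nabla g=2Qx+T(1_D\nabla g)$. By (9), $T\nabla F-\nabla F=2Qx$. Hence $\nabla g(x)=\mathbb E_x\nabla F(Z_\tau)-\nabla F(x)$. Since $\nabla F=z_rPx$, the first identity in (9) yields
$$\nabla g(x)=\Delta M(x)(\operatorname{tr}P)\,Px+\mathbb E_x\big[z_r(Z_\tau)P(Z_\tau-x)\big].$$
Let $x\in\partial D$. By (10) and $\mathbb E_x|Z_\tau-x|^2=d\Delta M(x)$, the last term is $O(h\sqrt{\Delta M(x)})$.

Let $K_1$ be the tightness constant of $D$. With probability at least $1/K$, the first step from $x$ lands at some $y\in E_{r_0-(K_1+1)h}$. For such $y$, (9) gives $\Delta M(y)\operatorname{tr}P\ge h$. So $\Delta M(x)\ge h/K$, and uniformly on $\partial D$,
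$$\nabla g(x)=\Delta M(x)(\operatorname{tr}P)\big(Px+O(\sqrt h)\big).\tag{17}$$

**Step 2: a boundary identity.** Differentiate the equation for $\nabla g$ once more and apply the divergence theorem:
$$\nabla^2g(x)=2Q+T(1_D\nabla^2g)(x)-\int_{\partial D}\varphi_S(x-x')\frac{\nabla g\nabla g^\top}{|\nabla g|}(x')\,d\sigma(x').$$
Iterating this equation from the origin gives
$$\int_{\partial D}\frac{\nabla g\nabla g^\top}{|\nabla g|}\,p\,d\sigma=2Q-\frac{\nabla^2g(0)}m .$$

Here $\nabla^2g(0)=rP+\nabla^2W(0)$. We claim that $\nabla^2W(0)\to0$. For fixed $j$, (11) gives
$$W=T^jv+\sum_{i=1}^{j-1}T^i(v-Tv).$$
The function $v-Tv$ is $O(1+|x|^4)$ and vanishes on $D$, which contains a fixed ball around the origin. So the Hessian of the sum at the origin tends to zero. Also $0\le v\le Kh^2$ on $E_r$, and $v=O(1+|x|^4)$ everywhere. Differentiating the Gaussian kernel of variance $jh^2$ twice gives $|\nabla^2T^jv(0)|\le K/j+o(1)$. Letting $h\to0$ and then $j\to\infty$ proves the claim.

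By (12) and (3), we conclude that
$$\int_{\partial D}\frac{\nabla g\nabla g^\top}{|\nabla g|}\,p\,d\sigma=\Delta\big(2\Lambda-(\operatorname{tr}P)P+o(1)\big)=2\Delta\big(P^2+o(1)\big).\tag{18}$$

**Step 3: the two terms.** The regions $D$ are uniformly bounded, so $|U(x)-M(x)U(0)/m|\le KM(x)$ on $\partial D$. Since $Q=\Delta\Lambda$, (17) gives $|\Gamma|\le K|\nabla g|$ there. The source term is thus at most $K\int_{\partial D}|\nabla g|\,p\,d\sigma$, which is $O(\Delta)$ by (18).

For the channel term, (17) gives
$$\nabla g^\top P^{-1}\nabla g=(\Delta M\operatorname{tr}P)^2\,r_0\,(1+o(1))$$
uniformly on $\partial D$. Multiply (18) by $P^{-1}$, take the trace and use (12). This yields
$$\frac1m\int_{\partial D}\frac{M^2}{|\nabla g|}\,p\,d\sigma\longrightarrow\frac2{r_0^2}=\frac1{2k}.$$
The channel term therefore tends to $k(1-q)/4=c(1-q)/(4q)$. ∎

### A.7 Proof of Theorem 8

We may assume that the Bayes regret is finite. Let $\bar\ell_t,\bar e_t,\bar C$ be the $\mu$-averages of $\ell_t,e_t,C_\Delta$, and put $\mathcal J=1+\mathcal I(\mu)$. Note that $1/K\le\bar C\le K$. Define $\bar\omega_t$ by (13) with $\bar e$ in place of $e$. By Jensen's inequality, $\int\omega_t\,d\mu\le\bar\omega_t$.

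We first prove the one-step bound
$$\bar\ell_{t+1}\ge\frac{\bar C}t-\frac Kt\Big(\bar\omega_t+\sqrt{\mathcal J/t}\Big).\tag{19}$$
We may assume $\bar\ell_{t+1}\le\bar C/t$. By enlarging $K$, we may also assume that the bracket is below a fixed small constant. In particular, $t$ is large.

**Step 1: a policy defines an estimator on each ray.** Let $D_t$ be the set of values of $X_{t+1}$ at which the policy would stay silent, given $\mathcal F_t$. Choose $0<s_0<\inf\rho$ and $s_1>\sup\rho$, with the extrema taken over $\mathcal K\times\mathbb S$. Define
$$b(u)=s_0+\mathrm{Leb}\{s\in[s_0,s_1]:su\in D_t\}.$$
This is a function of the history alone. On the ray in direction $u$, the policy makes a mistake on a subset of $[s_0,s_1]$ that lies on one side of $\rho$ and has length at least $|b-\rho|$.

Put $\tilde w(u,y)=w(u,y)1\{|y|\le s_1\}$. Since $\nu$ is carried by $D$, identity (6) also holds with $\tilde w$. For $|y|\le s_1$ and $s\in[s_0,s_1]$, Proposition 1 gives $1/K\le w\le K$ and
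$$s^{d-1}|g(su)|\,\varphi_S(su-y)\ge\max\big\{|s-\rho|/K,\ \ w|s-\rho|-K|s-\rho|^2\big\}.$$
Let $\eta=t^{-1/3}$. The right side is at least $(1-K\eta)\,w\,(|s-\rho|\wedge\eta)$. To see this, use the second bound when $|s-\rho|$ is below a large constant multiple of $\eta$, and the first bound otherwise.

Write $\langle\,\cdot\,\rangle=\int_{\mathbb S}\int\mathbb E_\vartheta[\,\cdot\,]\,d\mu\,du$, with $\tilde w$ evaluated at $(u,Y_t)$. Among one-sided sets of given length, the integral of $|s-\rho|\wedge\eta$ is smallest on the interval adjacent to $\rho$. Hence
$$\bar\ell_{t+1}\ge\tfrac12(1-K\eta)\,\big\langle\tilde w\,(|b-\rho|\wedge\eta)^2\big\rangle.\tag{20}$$
Since $\bar\ell_{t+1}\le\bar C/t$, it follows that
$$\big\langle\tilde w\,1\{|b-\rho|>\eta/2\}\big\rangle\le Kt^{-1/3}.\tag{21}$$

**Step 2: a truncated van Trees inequality.** Choose a $C^1$ function $\psi$ with $0\le\psi'\le1$ and $|\psi(z)|\le|z|\wedge\eta$, such that $\psi(z)=z$ for $|z|\le\eta/2$. The history up to time $t$ has likelihood
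$$\mathcal L_\vartheta=\prod_{s\le t}\varphi_S(\xi_s)\prod_{i\le N_t}q(1-q)^{A_i-1}$$
with respect to a measure that does not depend on $\vartheta$. Direct differentiation, with $q=c/k$, gives $\nabla_\vartheta\log\mathcal L_\vartheta=\Omega^{-1}V_t$.

Fix the history and $u$, so that $b$ and $Y_t$ are fixed. The vector field
$$\vartheta\mapsto\psi(b-\rho)\,\tilde w\,\mu\,\mathcal L_\vartheta\ \Omega\dot\rho$$
is $C^1$ with compact support, so its divergence integrates to zero. Integrating also over histories and over $u$ gives
$$\big\langle\tilde w\,\psi'(b-\rho)\,\dot\rho^\top\Omega\dot\rho\big\rangle=\big\langle\tilde w\,\psi(b-\rho)\,(\dot\rho\cdot V_t+B)\big\rangle,\qquad B=\frac{\operatorname{div}_\vartheta(w\mu\,\Omega\dot\rho)}{w\mu}.$$
On $\{|Y_t|\le s_1,\ \mu>0\}$ we have $|B|\le K(1+|\nabla\mu|/\mu)$. In particular, all terms are integrable.

By (21), Lemma 11(a) and (6), the left side is at least $2\bar C-K\bar\omega_t$. Lemma 11(a) and the bound on $B$ also give
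$$\big\langle\tilde w\,(\dot\rho\cdot V_t)^2\big\rangle\le t\,(2\bar C+K\bar\omega_t),\qquad\langle\tilde wB^2\rangle\le K\mathcal J .$$
By the Cauchy–Schwarz and Minkowski inequalities,
$$\big\langle\tilde w\,\psi(b-\rho)^2\big\rangle\ge\frac{(2\bar C-K\bar\omega_t)^2}{\big(\sqrt{t(2\bar C+K\bar\omega_t)}+\sqrt{K\mathcal J}\big)^2}.$$
Together with (20), this proves (19).

**Step 3: summing from the last crossing.** Let $t_1=\lceil\mathcal J\rceil$. If $n\le t_1$, the theorem follows from $R_n\ge-k$. Otherwise, let $t_0$ be the largest $t\in[t_1,n]$ with
$$\sum_{s\le t}\bar\ell_s\ge\bar C\log(t/t_1).$$
Such a time exists, because $t_1$ qualifies. For $t_0<t\le n$ the sum is below $\bar C\log t$. Lemma 10 and Cauchy–Schwarz then give
$$\sum_{s\le t}\bar e_s\le K\sqrt{t\log t}\le Kt^{3/4}.$$
Lemma 11(b) yields $\sum_{t_0<t\le n}\bar\omega_t/t\le K$. Also $\sum_{t>t_1}\sqrt{\mathcal J}\,t^{-3/2}\le2$. Summing (19) over $t_0<t<n$, we obtain
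$$\sum_{s\le n}\bar\ell_s\ \ge\ \bar C\log\frac{t_0}{t_1}+\bar C\sum_{t_0<t<n}\frac1t-K\ \ge\ \bar C\log\Big(1+\frac n{\mathcal J}\Big)-K .$$
Lemma 10 converts this into the regret bound. ∎

### A.8 Proof of Corollary 9

For the lower bound, rescale a fixed smooth bump density with finite Fisher information to the ball $B$. The result $\mu$ has $\mathcal I(\mu)\le K\varepsilon^{-2}$. By Theorem 8, the $\mu$-average of $R_n^\pi-C_\Delta\log(1+n\varepsilon^2)$ is at least $-K$. The supremum over $B$ is no smaller.

For the upper bound, let $\vartheta_0$ be the centre of $B$, and put $t_1=\lceil\varepsilon^{-2}\rceil$. Use the region $D_{\vartheta_0}$ up to time $t_1$. Then switch to CE-Region, keeping all the data.

For $t\le t_1$ and $\vartheta\in B$, Proposition 1(b) gives $\ell_t\le K\varepsilon^2$ and $e_t\le K\varepsilon\le Kt^{-1/2}$. The first phase therefore costs at most $K$. The regions $D_{\vartheta_0}$ are uniformly bounded, so Step 1 of A.5 is unchanged. Hence (14) holds for all $t$, and (16) holds for $t\ge t_1$, with constants independent of $B$. Summing gives
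$$R_n(\vartheta)\le C_\Delta(\vartheta)\max\{0,\log(n/t_1)\}+K\le C_\Delta(\vartheta)\log(1+n\varepsilon^2)+K .\qquad∎$$
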